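# One Counterexample Is Enough: Heavy Momentum Makes ERM Robust to Spurious Correlation in Cubic CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained by empirical risk minimization (ERM) tend to fit a strong spurious feature before a weak core feature, and the usual remedies use group labels to change the training data. We show that momentum alone can reverse this outcome in the two-layer cubic CNN of Deng et al. (2023). When the momentum coefficient is polynomially close to one, each feature coordinate follows a Weierstrass elliptic function *through its poles*. A spurious feature that is contradicted by even one training example is repeatedly learned and returned to its initial size. Training locks onto the first feature that no example contradicts. Consequently, full-batch ERM reaches and keeps worst-group accuracy $1-o(1)$ with one counterexample per spurious feature and no group labels. In contrast, with small steps and ordinary momentum, every adaptive reweighting or expansion of the same data can fail. With $K$ spurious features, this gives a separation of $K^4$ against $e^{\Omega(K)}$ in sample size.

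## 1 Introduction

A spurious feature, such as the background of a photograph, agrees with the label on most training examples without determining it. If it is easier to learn than the core feature, ERM fits it first. The majority examples then supply almost no gradient (Pezeshki et al., 2021), and the few remaining examples can be memorized (Sagawa et al., 2020).

Deng et al. (2023) analyze the first stage of this process in a two-layer CNN with cubic activation. Their remedy, Progressive Data Expansion (PDE), trains on a group-balanced subset and then adds the other examples gradually. Momentum has a supporting role in their account. It preserves whichever feature was learned first, so it helps after a balanced warm-up and does not help plain ERM. Their experiments with momentum coefficient $0.9$ agree with this.

However, momentum also stores the energy released when a feature is learned. A minority example makes the loss rise again once the spurious feature becomes too large, and a heavy ball will rebound from that rise. This suggests a question: *can momentum unlearn a spurious feature with no warm-up at all, and how many minority examples does it need?*

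We prove that it can, and that one example is enough. Our contributions are as follows.

- We determine the trajectory of discrete gradient descent with heavy momentum on this network, for several spurious features and isotropic Gaussian noise.
  - Each feature coordinate tracks an explicit elliptic function over many periods.
  - If every spurious feature has a counterexample, the network learns the core feature and stays accurate on all groups forever, including groups absent from the training set.
- We prove a lower bound for all data schedules run with small steps and ordinary momentum. It covers PDE, subsampling and adaptive group reweighting, with any early stopping rule. Together, the two results give an exponential separation in sample size.

The momentum we require is far heavier than the values used in practice. The results concern the implicit bias of the optimizer, and we report no experiments.

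## 2 Can Momentum Alone Rescue ERM?

In this section, we specify the optimizer, the data and the network, and then state the main theorem.

### 2.1 Empirical Risk Minimization with Momentum

Given examples $(\mathbf x_i,y_i)_{i=1}^N$, the training loss is
$$\mathcal L(\mathbf W)=\frac1N\sum_{i=1}^N\ell\big(y_if(\mathbf x_i;\mathbf W)\big),\qquad \ell(z)=\log(1+e^{-z}).$$
Gradient descent with momentum (GD+M) has learning rate $\eta>0$ and momentum coefficient $\gamma\in[0,1)$. It starts from $\mathbf g^{(0)}=\mathbf 0$ and iterates
$$\mathbf g^{(t+1)}=\gamma\mathbf g^{(t)}+(1-\gamma)\nabla\mathcal L(\mathbf W^{(t)}),\qquad \mathbf W^{(t+1)}=\mathbf W^{(t)}-\eta\,\mathbf g^{(t+1)}.\tag{2.1}$$

### 2.2 Data with Several Spurious Features

**Definition 2.1 (Data model).** Fix orthonormal vectors $\mathbf v_0,\dots,\mathbf v_K\in\mathbb R^d$ and strengths $\beta_0,\dots,\beta_K>0$, where $K\ge1$. A *group* is a vector $(a_0,\dots,a_K)\in\{\pm1\}^{K+1}$, and its label is $y=a_0$. An input from this group has $K+2$ patches, in any order:

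- **Core feature.** One patch equals $\beta_0y\mathbf v_0$.
- **Spurious features.** For each $1\le k\le K$, one patch equals $\beta_ka_k\mathbf v_k$.
- **Noise.** One patch is an independent vector $\boldsymbol\xi\sim\mathcal N(\mathbf 0,(\sigma_p^2/d)\mathbf I_d)$.

The case $K=1$ is the three-patch model of Deng et al. (2023). We write $\beta_c=\beta_0$ and $\beta_s=\min_{k\ge1}\beta_k$.

We condition on the groups $(a_{i0},\dots,a_{iK})$ of the training examples. Let $\hat\alpha_k$ be the fraction of examples with $a_{ik}=y_i$, and assume $\hat\alpha_k>1/2$. An example with $a_{ik}=-y_i$ is a *counterexample* to feature $k$, and a feature with a counterexample is *refuted*. The core feature is never refuted. The worst-group accuracy $\mathrm{Acc}_{\rm wg}$ is the minimum, over all $2^{K+1}$ groups, of the probability of classifying a fresh input correctly.

### 2.3 The Network and Its Scaling

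The network is
$$f(\mathbf x;\mathbf W)=\sum_{j=1}^J\sum_{p=1}^{K+2}\langle\mathbf w_j,\mathbf x^{(p)}\rangle^3,$$
with independent initial filters $\mathbf w_j^{(0)}\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I_d)$. Throughout, $C$ is a sufficiently large absolute constant.

**Condition 2.2.** There is a number $\Lambda\ge2$ that bounds $N$, $J$, $K$, $\sigma_p^{\pm1}$ and all $\beta_k^{\pm1}$ from above, and
$$J\ge C\log\Lambda,\qquad d^{-1/2}\le\sigma_0\le\Lambda^{-C}.$$

Taking $\Lambda$ to be a small power of $d$ allows the scaling $J=\mathrm{polylog}(d)$, $\sigma_0^2=\mathrm{polylog}(d)/d$ of Deng et al. (2023).

### 2.4 Understanding the Training Process with Heavy Momentum

The trajectory is described by the equation $u''=6u^2$, which conserves $g=4u^3-u'^2$. For $g\ne0$, put
$$T(g)=\int_{(g/4)^{1/3}}^\infty\frac{du}{\sqrt{4u^3-g}}.$$
Let $\wp_g$ be the Weierstrass function with invariants $(0,g)$, restricted to the real line. It solves the equation and has period $2T(g)$. In each period, it descends from $+\infty$ to $(g/4)^{1/3}$ and returns to $+\infty$.

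We call $q=(j,k)$ a *pair*, consisting of a filter and a feature. A pair is refuted if its feature is. Define
$$b_k=\frac{\beta_k^3(2\hat\alpha_k-1)}4,\qquad u_q^0=\frac{b_k\langle\mathbf w_j^{(0)},\mathbf v_k\rangle}{\sigma_0},\qquad g_q^0=4(u_q^0)^3,\qquad T_q=T(g_q^0).$$
Then $T_q=\omega_\pm|u_q^0|^{-1/2}$ according to the sign of $u_q^0$, where $\omega_+\approx1.214$ and $\omega_-\approx2.103$. The function $\wp_{g_q^0}(\tau+T_q)$ starts at rest from $u_q^0$. Its poles are the odd multiples of $T_q$, which we call the *poles of $q$*.

Let $q_*=(j_*,k_*)$ minimize $T_q$ among the **unrefuted** pairs, and put $\tau_*=T_{q_*}$. One iteration corresponds to the time step $h=\sqrt{\eta(1-\gamma)\sigma_0}$.

**Theorem 2.3.** *Assume Condition 2.2 and*
$$N\beta_c^3\ge C\sigma_p^3\sqrt{\log\Lambda},\qquad (1-\gamma)\max\{\eta,\eta^{-1}\}\le\sigma_0^8.\tag{2.2}$$
*With probability at least $1-1/\Lambda$, we have $\tau_*^2\le6/\beta_c^3$, and there is an iteration $t_*$ with $|ht_*-\tau_*|\le\sigma_0^{1/7}$ such that the following hold.*

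1. *(Periodic motion.) If $t\le t_*$ and $ht$ is at distance at least $\sigma_0^{1/36}$ from the poles of $q=(j,k)$, then*
$$\Big|\frac{b_k}{\sigma_0}\langle\mathbf w_j^{(t)},\mathbf v_k\rangle-\wp_{g_q^0}(ht+T_q)\Big|\le\sigma_0^{1/13}.$$
2. *(Temporary learning.) For every pole of $q=(j,k)$ in $(0,\tau_*)$, there is an iteration with $ht$ within $\sigma_0^{1/7}$ of that pole and*
$$\langle\mathbf w_j^{(t)},\mathbf v_k\rangle\ge\frac{(2\hat\alpha_k-1)^{1/3}}{2\beta_k}.$$
3. *(Permanent learning.) We have $\mathcal L(\mathbf W^{(t)})\to0$. For every $t\ge t_*$ and every group, a fresh input satisfies $\operatorname{sgn}f(\mathbf x;\mathbf W^{(t)})=a_{k_*}$ with probability at least $1-\exp(-\sigma_0^{-1/2})$.*

*In particular, if every spurious feature has at least one counterexample, then*
$$\mathrm{Acc}_{\rm wg}(\mathbf W^{(t)})\ge1-\exp(-\sigma_0^{-1/2})\quad\text{for all }t\ge t_*.$$

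**Discussion.** The proof is in Appendix B, and the mechanism is as follows. A strong spurious coordinate grows first, just as under gradient descent. It passes the minimum of the loss and is stopped by the loss of its counterexamples. Almost no energy has been dissipated, so it then travels back to its initial value.

We call such an excursion a *pulse*. The cubic network is very flat near the origin, so the coordinate waits much longer between pulses than it spends in them. For almost all of training, the output is therefore close to zero, and all $N$ examples contribute gradient to the core feature. When the core feature finally grows, no example sends it back.

The main difficulty is precision. A pulse exchanges an amount of energy of constant order, whereas the time of the next pulse is determined by an energy of order $\sigma_0^3$. We control this by tracking the total energy and showing that different coordinates never pulse together.

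The theorem permits a constant learning rate. For example, $\eta=1$ and $\gamma=1-\sigma_0^8$ give $t_*\le3\beta_c^{-3/2}\sigma_0^{-9/2}$, which is polynomial in $d$.

## 3 Heavy Momentum versus Data Scheduling

In this section, we draw the consequences of Theorem 2.3 and compare it with methods that use group labels.

### 3.1 Theoretical Implications

- **When the model learns the core feature.** It suffices that $\hat\alpha_k<1$ for every $k\ge1$. The sample condition in (2.2) involves neither the spurious strengths nor the minority sizes. Up to logarithms, it has the form of the threshold that Cao et al. (2022) found for the activation $\mathrm{ReLU}^3$ on data with no spurious feature.
- **When the model learns a spurious feature.** Suppose that $\hat\alpha_k=1$ and $\beta_k^3>10\beta_c^3\sqrt{\log\Lambda}$ for some $k\ge1$. Lemma A.1(c) then gives $k_*\ne0$, so the worst-group accuracy is at most $\exp(-\sigma_0^{-1/2})$ from iteration $t_*$ on. For $K=1$, flipping the spurious attribute of one training example thus moves the worst-group accuracy from almost zero to almost one.

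### 3.2 A Lower Bound for All Data Schedules

**Definition 3.1 (Data schedule).** A data schedule modifies (2.1) in three ways:

- Step $t$ uses the loss $\mathcal L_t=\sum_i\pi_{t,i}\,\ell(y_if(\mathbf x_i;\cdot))$ for a probability vector $\pi_t$.
- Step $t$ uses a learning rate $\eta_t\in[0,\eta]$.
- The buffer $\mathbf g$ may be reset to zero before any step.

These choices may depend arbitrarily on the data, the group labels and the iterates.

Let $n$ be the number of examples on which the majority vote of the spurious attributes fails, meaning that $\sum_{k\ge1}y_ia_{ik}\le0$. For $K=1$, this is the number of minority examples.

**Theorem 3.2.** *Assume Condition 2.2 and*
$$\sigma_0\ge d^{-1/8},\qquad \frac{\eta}{1-\gamma}\le\sigma_0^5,\qquad K\beta_c^3\Big(\frac1{\beta_s^3}+\frac n{\sigma_p^3}\Big)\le\frac1{C\sqrt{\log\Lambda}}.$$
*With probability at least $1-1/\Lambda$, every data schedule satisfies, for all $t\le e^\Lambda/\eta$,*
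$$\max_j|\langle\mathbf w_j^{(t)},\mathbf v_0\rangle|\le30\sigma_0\sqrt{\log\Lambda},\qquad \mathrm{Acc}_{\rm wg}(\mathbf W^{(t)})\le\frac12+CJ^{1/6}\sqrt{\log\Lambda}\;\frac{\beta_c}{\sigma_p}.$$

The lower bound is governed by $n$, and Theorem 2.3 is governed by $N$. We can therefore separate the two regimes using the same data, initialization and learning rate.

**Corollary 3.3.** *Set $\beta_1=\dots=\beta_K=\sigma_p=1$, $J=\lceil C\log\Lambda\rceil$, $\sigma_0=\Lambda^{-C}$, $d=\lceil\sigma_0^{-8}\rceil$ and $\eta=\sigma_0^6$. Consider either of the following settings.*

- *(i) $K=1$, $\Lambda=N$, $\beta_c=N^{-1/4}$ and $1\le n\le\sqrt N$.*
- *(ii) $\Lambda=e^{K/10}$, $\beta_c=1/K$ and $K^4\le N\le e^{K/10}$. Each spurious attribute independently equals the label with probability $0.9$.*

*With probability $1-o(1)$ as $\Lambda\to\infty$, both of the following hold.*

1. *With $\gamma=1-\sigma_0^{14}$, ERM has worst-group accuracy $1-o(1)$ at all iterations after the first $\mathrm{poly}(d)$.*
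2. *With any $\gamma\le1-\sigma_0$, every data schedule has worst-group accuracy at most $1/2+o(1)$ throughout its first $e^\Lambda/\eta$ iterations.*

Both proofs are in Appendix C. In setting (ii), $K=\Theta(\log d)$. Heavy momentum then succeeds with $\mathrm{polylog}(d)$ examples, while all schedules still fail with $d^{\Omega(1)}$ examples.

## 4 Related Work

**Spurious features.** Our model comes from Deng et al. (2023), whose theorem describes gradient descent until the spurious feature is first learned. Qiu et al. (2024) study how a learned spurious feature slows the learning of the core feature. LaBonte and Muthukumar (2026) prove that a shortcut suppresses an XOR signal under SGD on a ReLU network. Other work finds that large learning rates (Lu et al., 2024; Barsbey et al., 2025) or Adam (Vasudeva et al., 2025) can favor weaker or more complex features. Our mechanism is different from large-step oscillation, since it persists as the time step tends to zero. We know of no earlier result in which momentum discards a feature because of a single counterexample.

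**Momentum.** The closest work is Jelassi and Li (2022). They use the same network with $\gamma=1-\mathrm{polylog}(d)/d$, and show that past gradients keep amplifying a feature shared by all examples. In our setting, the feature learned first is the wrong one, and momentum removes it.

For linear classifiers on separable data, momentum leaves the limiting direction unchanged (Wang et al., 2022). Papazov et al. (2024) identify the parameter that equals $\eta/(1-\gamma)$ in our normalization, and prove a benefit for diagonal networks when it is small. We treat the opposite regime. Second-order differential equations for momentum are standard (Kovachki and Stuart, 2021), and De Luca and Silverstein (2022) design optimizers that conserve energy. Our energy and phase coordinates are an instance of the classical variation of constants.

**Reweighting.** Zhai et al. (2023) show that a broad class of reweighting methods reaches nearly the ERM solution for linear models and wide networks in the kernel regime. Theorem 3.2 is a counterpart for feature learning that includes intermediate iterates. Its reciprocal potential comes from the tensor power argument of Allen-Zhu and Li (2023) and the analysis of deep diagonal networks by Woodworth et al. (2020).

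## 5 Conclusion

In the cubic CNN, heavy momentum selects the fastest-growing feature that has no counterexample. This lets plain ERM learn the core feature on training sets where no data schedule with small steps and ordinary momentum can do so.

**Limitations and future work.** The exponent $8$ in (2.2) is not optimized, and the range of momentum between our two theorems remains open. Theorem 2.3 uses full gradients and exactly orthogonal features. It also needs clean labels, because one mislabeled example would refute the core feature. Theorem 3.2 requires a small learning rate and a larger initialization than Theorem 2.3 does. The separation concerns optimizers for this network and is not information-theoretic.

## References

- Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023.
- M. Barsbey, L. Prieto, S. Zafeiriou and T. Birdal. Large learning rates simultaneously achieve robustness to spurious correlations and compressibility. arXiv:2507.17748, 2025.
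- Y. Cao, Z. Chen, M. Belkin and Q. Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters 8, 2001.
- G. B. De Luca and E. Silverstein. Born-Infeld (BI) for AI: Energy-conserving descent (ECD) for optimization. ICML, 2022.
- Y. Deng, Y. Yang, B. Mirzasoleiman and Q. Gu. Robust learning with progressive data expansion against spurious correlation. NeurIPS, 2023.
- S. Jelassi and Y. Li. Towards understanding how momentum improves generalization in deep learning. ICML, 2022.
- N. Kovachki and A. Stuart. Continuous time analysis of momentum methods. JMLR 22, 2021.
- T. LaBonte and V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.
- M. Lu, B. Wu, X. Yang and D. Zou. Benign oscillation of stochastic gradient descent with large learning rates. ICLR, 2024.
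- H. Papazov, S. Pesme and N. Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. AISTATS, 2024.
- M. Pezeshki et al. Gradient starvation: A learning proclivity in neural networks. NeurIPS, 2021.
- G. Qiu, D. Kuang and S. Goel. Complexity matters: Dynamics of feature learning in the presence of spurious correlations. arXiv:2403.03375, 2024.
- S. Sagawa, A. Raghunathan, P. W. Koh and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.
- B. Vasudeva, J. W. Lee, V. Sharan and M. Soltanolkotabi. The rich and the simple: On the implicit bias of Adam and SGD. arXiv:2505.24022, 2025.
- B. Wang et al. Does momentum change the implicit regularization on separable data? NeurIPS, 2022.
- B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
- R. Zhai, C. Dan, Z. Kolter and P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. ICLR, 2023.

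## A Proof Preliminaries

**Notation.** Put $\varepsilon=\sigma_0$ and $\Gamma=10\sqrt{\log\Lambda}$. Matrix norms and inner products are Frobenius.

In the appendices, $a=O(b)$, $a\lesssim b$ and $b\gtrsim a$ all mean $|a|\le\Lambda^cb$ for an absolute constant $c$ **that does not depend on $C$**. Since $\varepsilon\le\Lambda^{-C}$, a quantity that is $O(\varepsilon^r)$ is at most $\varepsilon^{r'}$ for any fixed $r'<r$, once $C$ is large. Only finitely many constants $c$ occur, and $C$ is chosen last. Note that $1\lesssim b_k\lesssim1$, because $2\hat\alpha_k-1\ge1/N$.

With $A_{ik}=y_ia_{ik}\beta_k^3$, the margin of example $i$ is
$$m_i(\mathbf W)=\sum_{j,k}A_{ik}\langle\mathbf w_j,\mathbf v_k\rangle^3+y_i\sum_j\langle\mathbf w_j,\boldsymbol\xi_i\rangle^3,\qquad\text{and}\qquad\frac1N\sum_iA_{ik}=4b_k.$$
Let $\mathcal E$ consist of the unit vectors $\mathbf v_k$ and $y_i\boldsymbol\xi_i/\|\boldsymbol\xi_i\|$. Let $\Pi$ be the orthogonal projection onto their span.

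**Lemma A.1 (Initialization).** *Under Condition 2.2, the following hold with probability at least $1-1/\Lambda$.*

- *(a) $\langle\boldsymbol\xi_i,\boldsymbol\xi_{i'}\rangle=\sigma_p^2\mathbf 1\{i=i'\}+O(d^{-1/2})$ and $\langle\boldsymbol\xi_i,\mathbf v_k\rangle=O(d^{-1/2})$.*
- *(b) $\langle\mathbf w_j^{(0)},\mathbf w_{j'}^{(0)}\rangle=\varepsilon^2\big(d\,\mathbf 1\{j=j'\}+O(\sqrt d)\big)$ and $\|\Pi\mathbf W^{(0)}\|\lesssim\varepsilon$.*
- *(c) For all $j$ and $\mathbf e\in\mathcal E$, $\Lambda^{-5}\varepsilon\le|\langle\mathbf w_j^{(0)},\mathbf e\rangle|\le\Gamma\varepsilon$. Moreover, $\max_j\langle\mathbf w_j^{(0)},\mathbf e\rangle\ge\varepsilon$.*
- *(d) $1\lesssim|g_q^0|\lesssim1$, $1\lesssim T_q\lesssim1$ and $\tau_*^2\le6/\beta_c^3$. There is $\Delta\gtrsim1$ with $4\Delta\le\min_qT_q$ such that poles of different pairs in $[0,3\tau_*]$ are at least $4\Delta$ apart.*

*Proof.* Parts (a) and (b) follow from second moments, Markov's inequality and a union bound. For (c), condition on the data. For each $\mathbf e$, the variables $\langle\mathbf w_j^{(0)},\mathbf e\rangle/\varepsilon$ are independent standard Gaussians. The failure probability is at most $3\Lambda^2(\Lambda^{-5}+2\Lambda^{-50})+3\Lambda(0.85)^J$.

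The bounds on $g_q^0$ and $T_q$ follow from (c). Some core pair has $u_q^0\ge\beta_c^3/4$, so $\tau_*^2\le4\omega_+^2/\beta_c^3\le6/\beta_c^3$.

For the separation, note that the $T_q$ are independent. Each has the form $c_\pm|s|^{-1/2}$, where $s$ is a standard Gaussian and $c_\pm=\omega_\pm b_k^{-1/2}$. Each sign of $s$ contributes $2c_\pm^{-1}|s|^{3/2}e^{-s^2/2}/\sqrt{2\pi}=O(1)$ to the density of $T_q$. Hence two specified poles of different pairs are within $4\Delta$ with probability $O(\Delta)$. On (c), only the first $O(1)$ positive poles of each pair matter. A union bound with $\Delta$ a large enough fixed power of $1/\Lambda$ completes the proof. ∎

The proofs of both theorems are deterministic on this event.

**Continuous interpolation.** Put $\mathbf Z_t=\mathbf W^{(t)}/\varepsilon$, $\mathbf Z_{-1}=\mathbf Z_0$ and
$$V(\mathbf Z)=\frac1{N\varepsilon^3}\sum_i\big[\ell(\varepsilon^3m_i(\mathbf Z))-\log2\big].$$
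Then (2.1) becomes
$$\mathbf Z_{t+1}-\mathbf Z_t=\gamma(\mathbf Z_t-\mathbf Z_{t-1})-h^2\nabla V(\mathbf Z_t),\tag{A.1}$$
where
$$-\nabla V=\frac1N\sum_i\ell_i\nabla m_i,\qquad\ell_i=\frac1{1+e^{\varepsilon^3m_i}}\in(0,1).$$

Let $\mathbf Z(\tau)$ be the $C^1$ path with $\mathbf Z(0)=\mathbf Z_0$, $\mathbf Z'(0)=\mathbf 0$ and $\mathbf Z''=(\mathbf Z_{t+1}-2\mathbf Z_t+\mathbf Z_{t-1})/h^2$ on $(th,(t+1)h)$. By induction,
$$\mathbf Z'(th)=\frac{\mathbf Z_t-\mathbf Z_{t-1}}h,\qquad\mathbf Z_t=\mathbf Z(th)+\frac h2\mathbf Z'(th).\tag{A.2}$$
With $t=\lfloor\tau/h\rfloor$, the path satisfies
$$\mathbf Z''=-\nabla V(\mathbf Z)+\mathbf F,\qquad\mathbf F(\tau)=\nabla V(\mathbf Z(\tau))-\nabla V(\mathbf Z_t)-\frac{1-\gamma}h\mathbf Z'(th).\tag{A.3}$$
Under (2.2), we have $h\le\varepsilon^{4.5}$ and $(1-\gamma)/h\le\varepsilon^{3.5}$.

Let $\mathbf z_j$ be column $j$ of $\mathbf Z(\tau)$, and let $\perp$ denote projection off the span of $\mathbf v_0,\dots,\mathbf v_K$. For $q=(j,k)$, define
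$$s_q=\langle\mathbf z_j,\mathbf v_k\rangle,\qquad u_q=b_ks_q,\qquad\zeta_{ji}=\langle\mathbf z_j^\perp,\boldsymbol\xi_i\rangle.$$

## B Proof of Theorem 2.3

Set $R=\varepsilon^{-1/3}$ and $\rho=\varepsilon^{1/10}$. Let $\tau_{\rm end}$ be the first time at which an unrefuted pair has $u_q=R$, or $\tau_*+\Delta$ if that is earlier. Thus $\tau_{\rm end}\le2\tau_*\lesssim1$.

A *pulse* of $q$ is a maximal open interval on which $u_q>R$. Outside its pulses, let $n_q$ count the pulses that $q$ has completed, and let $(\theta_q,g_q)$ be the coordinates of $(u_q,u_q')$ given by Lemma D.1. Define the phase error
$$\phi_q=\theta_q+(2n_q-1)T_q-\tau.$$
During a pulse, we hold $g_q$ and $\phi_q$ at their values at its start, so they may jump when it ends. Initially $g_q=g_q^0$, $\theta_q=T_q$ and $\phi_q=0$.

We use a continuity argument with the following hypotheses.

- **(H1)** $|g_q-g_q^0|\le\rho$ and $|\phi_q|\le\rho$ for all $q$.
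- **(H2)** No pulse has lasted longer than $\rho$, and $\beta_ks_q\le N^{1/3}/\varepsilon$ for all $q=(j,k)$.
- **(H3)** $|\zeta_{ji}|\le3\Gamma\sigma_p$ for all $j,i$.
- **(H4)** $\|\mathbf Z'\|\le\varepsilon^{-1.6}$.

They hold strictly at time zero, where $|\zeta_{ji}|\le2\Gamma\sigma_p$. In Lemmas B.1–B.5, we assume that they hold on $[0,\tau_1)$ for some $\tau_1\le\tau_{\rm end}$, and we prove stronger bounds on $[0,\tau_1]$. Bounds on continuous quantities extend to $\tau_1$ automatically.

**Lemma B.1 (Energy).** *The energy $H=\frac12\|\mathbf Z'\|^2+V(\mathbf Z)$ satisfies $H=H(0)+O(\varepsilon^{0.3})=O(1)$. Moreover,*
$$\|\mathbf Z'\|\lesssim\varepsilon^{-1.5},\qquad\|\mathbf Z''\|\lesssim\varepsilon^{-2},\qquad\|\mathbf Z_{\lfloor\tau/h\rfloor}-\mathbf Z(\tau)\|\lesssim\varepsilon^{2.9},$$
*and*
$$\langle\mathbf z_j,\boldsymbol\xi_i\rangle=\zeta_{ji}+O\big(\varepsilon\max_q|s_q|\big)=O(1),\tag{B.1}$$
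$$s_q''=\frac3N\sum_i\ell_iA_{ik}\,s_q^2+O(\varepsilon),\tag{B.2}$$
$$(\mathbf z_j^\perp)''=\frac3N\sum_i\ell_iy_i\langle\mathbf z_j,\boldsymbol\xi_i\rangle^2\boldsymbol\xi_i^\perp+O(\varepsilon).\tag{B.3}$$
*In particular, $(\mathbf z_j^\perp)''$, $(\mathbf z_j^\perp)'$ and $\mathbf z_j^\perp-\mathbf z_j^\perp(0)$ are $O(1)$.*

*Proof.* Outside the pulses of $q$, we have $4u_q^3\ge g_q$, so the negative part of $s_q$ is $O(1)$. With (H2), this gives $|s_q|\lesssim1/\varepsilon$. Equation (B.1) now follows from (H3), Lemma A.1(a) and $d^{-1/2}\le\varepsilon$.

By (A.2) and (H4), $\|\mathbf Z_{\lfloor\tau/h\rfloor}-\mathbf Z(\tau)\|\le\frac32h\varepsilon^{-1.6}\lesssim\varepsilon^{2.9}$. On the segment between these two points, every inner product of a filter with a training patch is $O(1/\varepsilon)$. Hence $\|\nabla m_i\|\lesssim\varepsilon^{-2}$ and $\|\nabla^2m_i\|\lesssim\varepsilon^{-1}$ there. In operator norm,
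$$\|\nabla^2V\|\le\max_i\big(\|\nabla^2m_i\|+\varepsilon^3\|\nabla m_i\|^2\big)\lesssim\varepsilon^{-1}.$$
It follows from (A.3) that $\|\mathbf F\|\lesssim\varepsilon^{1.9}$ and $\|\mathbf Z''\|\lesssim\varepsilon^{-2}$.

Therefore $H'=\langle\mathbf Z',\mathbf F\rangle=O(\varepsilon^{0.3})$. Since $\ell$ is 1-Lipschitz, $|H(0)|\le\max_i|m_i(\mathbf Z_0)|\lesssim1$. The velocity bound follows from $V\ge-\varepsilon^{-3}\log2$.

Finally, projecting (A.3) gives (B.2) and (B.3). In (B.2), the noise patches contribute $O(d^{-1/2})$ by (B.1). ∎

**Lemma B.2 (Pulses are isolated).** *There are $O(1)$ pulses, and every pulse of $q$ lies within $O(\rho)$ of a pole of $q$. At times within $\Delta$ of a pole of $q$, every other pair $q'$ satisfies $u_{q'},u_{q'}'=O(1)$. In particular, pulses do not overlap.*

*Proof.* Consider a time outside the pulses of $q$. By (H1) and Lemma D.1(a), $T(g_q)=T_q+O(\rho)$. Thus
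$$\theta_q=\tau-(2n_q-1)T_q+O(\rho),\qquad2T(g_q)-\theta_q=(2n_q+1)T_q-\tau+O(\rho).\tag{B.4}$$
As $\theta_q>0$, we get $n_q\lesssim1$.

Let $D=\min\{\theta_q,2T(g_q)-\theta_q\}$. By (B.4), the distance from $\tau$ to the poles of $q$ is at most $D+O(\rho)$. Lemma D.1(a) gives $u_q=D^{-2}+O(1)$, so
$$u_q=R\quad\Longrightarrow\quad D\lesssim\varepsilon^{1/6}.\tag{B.5}$$
Hence a pulse starts within $O(\rho)$ of a pole, and by (H2) it stays within $O(\rho)$ of that pole.

At distance at least $\Delta$ from its own poles, a pair is therefore not in a pulse and has $D\ge\Delta/2$. It then satisfies $u=O(1)$ and $u'^2=4u^3-g=O(1)$. Lemma A.1(d) completes the proof. ∎

The next lemma is the only place where counterexamples are used.

**Lemma B.3 (A counterexample reverses a pulse).** *A pulse of $q=(j,k)$ lasts $O(\varepsilon^{1/6})$, and $\beta_k^3s_q^3\le0.7N\varepsilon^{-3}$ throughout it. A completed pulse reaches $\varepsilon^3s_q^3\ge b_k/\beta_k^6$ and ends with $u_q'<0$.*

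*Proof.* Write $s=s_q$, $b=b_k$, $\beta=\beta_k$ and $x=\varepsilon^3s^3$. By Lemmas B.1 and B.2, during the pulse we have $m_i=A_{ik}s^3+O(1)$, and all other velocities are $O(1)$.

Before $\tau_{\rm end}$, only refuted pairs can pulse. So $A_{ik}=-\beta^3$ for some $i$. Using $\ell(z)\ge\max\{0,-z\}$, we obtain
$$H\ge V\ge\frac{\beta^3s^3}N-\varepsilon^{-3}\log2+O(1).$$
Since $H=O(1)$ and $\log2<0.7$, this proves the amplitude bound. In particular, $x\lesssim1$.

Define the convex function
$$U(x)=\frac1N\sum_i\ell(A_{ik}x)-\log2.$$
It satisfies $U(0)=0$, $U'(0)=-2b$ and $U''(x)=\beta^6\ell''(\beta^3x)$. Put $x_0=b/\beta^6$. Since $\beta^3x_0\le1/4$, we have $\beta^6/5\le U''\le\beta^6/4$ on $[0,x_0]$. Consequently,
$$U(x)\ge-2bx\quad(x\ge0),\qquad U(x)\le-bx\quad(0\le x\le x_0).\tag{B.6}$$
For $x_0\le x\lesssim1$, we also have
$$U'(x)-\frac{U(x)}x=\frac1x\int_0^xvU''(v)\,dv\gtrsim1.\tag{B.7}$$

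Because $\ell$ and $\ell'$ are Lipschitz, the energy bound and (B.2) give
$$\tfrac12s'^2+\varepsilon^{-3}U(x)=O(1),\qquad s''=-3U'(x)s^2+O(\varepsilon).$$
Let $p=s'/s^{3/2}$. During the pulse $s^{-3}\lesssim\varepsilon$, so
$$p^2=-\frac{2U(x)}x+O(\varepsilon),\qquad p'=-3s^{1/2}\Big(U'(x)-\frac{U(x)}x+O(\varepsilon)\Big).$$
By (B.6), $p^2\le5b$ throughout the pulse, and $p^2\ge b$ whenever $x\le x_0$. Also $(s^{-1/2})'=-p/2$. The pulse therefore has three stages.

1. It starts with $x<x_0$, $p\ge\sqrt b$ and $s^{-1/2}\lesssim\varepsilon^{1/6}$. The sign of $p$ cannot change while $x\le x_0$. Hence $x$ reaches $x_0$ in time $O(\varepsilon^{1/6})$.
2. While $x\ge x_0$, (B.7) gives $-p'\gtrsim\varepsilon^{-1/2}$. Since $|p|\le\sqrt{5b}$, this stage lasts $O(\varepsilon^{1/2})$. It ends at $x=x_0$ with $p\le0$, and hence with $p\le-\sqrt b$.
3. Afterwards $p\le-\sqrt b$ persists, and $u_q$ returns to $R$ in time $O(\varepsilon^{1/6})$.

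The same time bounds apply to a pulse that is still in progress at $\tau_1$. ∎

**Lemma B.4 (Energy and phase survive the pulses).** *For every $q$, we have $|g_q-g_q^0|+|\phi_q|\lesssim\varepsilon^{1/6}$.*

*Proof.* We bound the continuous drift first, and then the jumps.

*Drift.* Outside the pulses of $q$, (B.2) reads $u_q''=6u_q^2+r_q$, with
$$|r_q|\lesssim u_q^2\max_i|\ell_i-\tfrac12|+\varepsilon.$$
Lemma D.1(c) gives $|g_q'|+|\phi_q'|\lesssim(|u_q|+|u_q'|)\,|r_q|$.

When no pair is in a pulse, $m_i=O(R^3)=O(1/\varepsilon)$. Then $\ell_i=\frac12+O(\varepsilon^2)$ and $r_q=O(\varepsilon)$. Since $|u_q|+|u_q'|\lesssim R^{3/2}$, the drift rate is $O(\varepsilon^{1/2})$.

During a pulse of another pair, the drift rate is $O(1)$ by Lemma B.2. These times have total length $O(\varepsilon^{1/6})$ by Lemma B.3. The total drift is therefore $O(\varepsilon^{1/6})$.

*Jumps of $g_q$.* When no pair is in a pulse, the bound $|\ell(z)-\log2+z/2|\le z^2/8$ gives $V=-\frac1{2N}\sum_im_i+O(\varepsilon)$. We also have $\frac12s_q'^2-2b_ks_q^3=-g_q/(2b_k^2)$. Together with (B.1), this yields
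$$H=-\sum_{q=(j,k)}\frac{g_q}{2b_k^2}+H^\perp+O(\varepsilon^{2/3}),\tag{B.8}$$
where
$$H^\perp=\frac12\sum_j\|(\mathbf z_j^\perp)'\|^2-\frac1{2N}\sum_{i,j}y_i\zeta_{ji}^3.$$
Lemma B.1 shows that $(H^\perp)'=O(1)$ at all times.

Apply (B.8) at the two ends $\tau^-<\tau^+\le\tau_1$ of a pulse of $q$. Between these times, $H$, $H^\perp$ and every $g_{q'}$ with $q'\ne q$ change by $O(\varepsilon^{1/6})$. So the jump of $g_q$ is $O(\varepsilon^{1/6})$. Summing over the $O(1)$ pulses proves the bound on $g_q-g_q^0$.

*Jumps of $\phi_q$.* We have $u_q'(\tau^-)>0>u_q'(\tau^+)$. By (B.5), both $2T(g_q(\tau^-))-\theta_q(\tau^-)$ and $\theta_q(\tau^+)$ are $O(\varepsilon^{1/6})$. As $n_q$ increases by one, the jump of $\phi_q$ is
$$\theta_q(\tau^+)-\theta_q(\tau^-)+2T_q-(\tau^+-\tau^-)=2T(g_q^0)-2T(g_q(\tau^-))+O(\varepsilon^{1/6}).$$
This is $O(\varepsilon^{1/6})$ by the bound on $g_q$ just proved. Summing over the pulses finishes the proof. ∎

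**Lemma B.5 (Noise is not memorized).** *For all $j,i$, we have $|\zeta_{ji}|\le2.5\,\Gamma\sigma_p$.*

*Proof.* By (B.3) and Lemma A.1(a),
$$|\zeta_{ji}''|\le\frac{3\sigma_p^2}N\langle\mathbf z_j,\boldsymbol\xi_i\rangle^2+O(\varepsilon).$$
When no pair is in a pulse, (B.1) and (H3) bound this by $27\Gamma^2\sigma_p^4/N+O(\varepsilon^{2/3})$. During the pulses, whose total length is $O(\varepsilon^{1/6})$, it is $O(1)$. Integrating twice from rest over a time of at most $2\tau_*$ gives
$$|\zeta_{ji}-\zeta_{ji}(0)|\le\frac{324\,\Gamma^2\sigma_p^4}{N\beta_c^3}+O(\varepsilon^{1/6})\le\frac{\Gamma\sigma_p}2,$$
where the last step uses (2.2). ∎

**Closing the continuity argument.** Lemmas B.1–B.5 show that (H1)–(H4) hold strictly at $\tau_1$, including after a jump at that time. Any pair with $u_q(\tau_1)=R$ has $u_q'^2=4R^3-g_q>0$. So no pulse ends in a short interval after $\tau_1$, and the hypotheses persist on that interval. They therefore hold on all of $[0,\tau_{\rm end}]$, as do the five lemmas. The exponents of $\Lambda$ in these lemmas do not depend on $\tau_1$ or on the number of completed pulses.

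For the remaining time, we return to the discrete iteration. Let $\mathbf E$ be the matrix whose column $j_*$ is $\mathbf v_{k_*}$ and whose other columns vanish. Put $\kappa=\varepsilon^{1/4}$ and define the convex cone
$$\mathcal C=\{\mathbf D:\|\mathbf D-\langle\mathbf D,\mathbf E\rangle\mathbf E\|\le\kappa\langle\mathbf D,\mathbf E\rangle\}.$$
Write $c_t=\langle\mathbf Z_t-\mathbf Z_0,\mathbf E\rangle$.

**Lemma B.6 (An unrefuted feature is permanent).** *Suppose that $\mathbf Z_t-\mathbf Z_0\in\mathcal C$, $\mathbf Z_t-\mathbf Z_{t-1}\in\mathcal C$ and $c_t\ge1/\kappa$ at some iteration. Then the same holds at all later iterations, $c_t$ increases to infinity, and $\mathcal L(\mathbf W^{(t)})\to0$.*

*Proof.* Write $\beta=\beta_{k_*}$. At $\mathbf Z_t$, filter $j_*$ has inner product $c_t(1+O(\kappa))$ with $\mathbf v_{k_*}$. Every other inner product of a filter with a training patch is $O(1+\kappa c_t+\varepsilon c_t)=O(\kappa c_t)$. Feature $k_*$ is unrefuted, so $A_{ik_*}=\beta^3$ for every $i$. Therefore
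$$m_i=\beta^3c_t^3(1+O(\kappa)),\qquad\nabla m_i=3\beta^3c_t^2(1+O(\kappa))\,\mathbf E+O(\kappa^2c_t^2).$$
Each $\nabla m_i$ thus lies in $\mathcal C$, and so does $-\nabla V(\mathbf Z_t)$. By (A.1), the three conditions hold at $t+1$, and $c_{t+1}\ge c_t$.

If $c_t$ were bounded, the $\ell_i$ would be bounded away from zero. Then $c_{t+1}-c_t\ge h^2\langle-\nabla V(\mathbf Z_t),\mathbf E\rangle$ would be bounded away from zero, a contradiction. Hence $c_t\to\infty$, and all margins diverge. ∎

**Proof of Theorem 2.3.** We first identify $\tau_{\rm end}$. Every unrefuted pair has $n_q=0$, so Lemma B.4 gives $\theta_q=\tau+T_q+O(\varepsilon^{1/6})$. Applying $\theta_q<2T(g_q)$ to $q_*$ shows that
$$\tau_{\rm end}\le\tau_*+O(\varepsilon^{1/6})<\tau_*+\Delta.$$
Hence some unrefuted pair $q$ reaches $R$ from below at $\tau_{\rm end}$. By (B.5), $\tau_{\rm end}=T_q+O(\varepsilon^{1/6})$. Since $T_q\ge\tau_*$, Lemma A.1(d) forces $q=q_*$. Set $t_*=\lfloor\tau_{\rm end}/h\rfloor$, so that $|ht_*-\tau_*|\le\varepsilon^{1/7}$.

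*Part 1.* Let $\tau=ht$ be as in the statement. By Lemma B.2, $q$ is not in a pulse. Thus $u_q(\tau)=\wp_{g_q}(\theta_q)$, while periodicity gives $\wp_{g_q^0}(\tau+T_q)=\wp_{g_q^0}(\theta_q-\phi_q)$.

Along the segment joining $(\theta_q,g_q)$ to $(\theta_q-\phi_q,g_q^0)$, the distance to a pole stays at least $\varepsilon^{1/36}/2$. By Lemma D.1(a) and (D.1), both partial derivatives of $\wp$ are $O(\varepsilon^{-1/12})$ there. Lemma B.4 then bounds the difference of the two values by $O(\varepsilon^{1/12})$. Passing from $\mathbf Z(\tau)$ to $\mathbf Z_t$ costs $O(\varepsilon^{2.9})$.

*Part 2.* A pole of $q$ in $(0,\tau_*)$ is at most $\tau_*-4\Delta$. At $\tau_{\rm end}$, (B.4) gives $(2n_q+1)T_q\ge\tau_*-\Delta$. So the pole equals $(2l-1)T_q$ for some $1\le l\le n_q$. By (B.5) and Lemma B.4, the $l$-th pulse ends within $O(\varepsilon^{1/6})$ of this pole. By Lemma B.3, that pulse lasts $O(\varepsilon^{1/6})$ and reaches
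$$\varepsilon s_q\ge\frac{4^{-1/3}(2\hat\alpha_k-1)^{1/3}}{\beta_k}.$$
Since $4^{-1/3}>1/2$, Lemma B.1 gives the claim for the corresponding iterate.

*Part 3.* At $\tau_{\rm end}$, Lemmas B.1 and B.2 give
$$\mathbf Z-\mathbf Z_0=s_{q_*}\mathbf E+O(1),\qquad\mathbf Z'=s_{q_*}'\mathbf E+O(1),$$
with $s_{q_*}\gtrsim\varepsilon^{-1/3}$ and $s_{q_*}'\gtrsim\varepsilon^{-1/2}$. By (A.2) and $h\|\mathbf Z''\|\lesssim1$, the same expressions hold for $\mathbf Z_{t_*}-\mathbf Z_0$ and $(\mathbf Z_{t_*}-\mathbf Z_{t_*-1})/h$. Lemma B.6 therefore applies, and $c_t\gtrsim\varepsilon^{-1/3}$ for all $t\ge t_*$.

Now take $t\ge t_*$ and a fresh input from any group. Its feature patches contribute $a_{k_*}\beta_{k_*}^3c_t^3(1+O(\kappa))$ to $f(\mathbf x;\mathbf Z_t)$. Each column of $\mathbf Z_t$ has norm at most $2\sqrt d+2c_t$. Its inner product with the fresh noise is therefore a centered Gaussian with standard deviation $O(1+\varepsilon c_t)=O(\varepsilon^{1/3}c_t)$.

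The prediction can differ from $a_{k_*}$ only if one of these $J$ inner products exceeds $\beta_{k_*}c_t(2J)^{-1/3}$ in absolute value. For an absolute constant $c$, this has probability at most
$$2J\exp(-\Lambda^{-c}\varepsilon^{-2/3})\le\exp(-\varepsilon^{-1/2}).$$
If all spurious features are refuted, then $k_*=0$ and $a_{k_*}=y$. ∎

## C Proofs of Theorem 3.2 and Corollary 3.3

Fix a schedule. The component $(\mathbf I-\Pi)\mathbf W^{(t)}$ never changes and does not affect training. Until we consider test accuracy, we write $\mathbf W^{(t)}$ for $\Pi\mathbf W^{(t)}$.

Unrolling the update gives
$$\mathbf W^{(t)}=\mathbf W^{(0)}-\sum_{s<t}\lambda_{s,t}\nabla\mathcal L_s(\mathbf W^{(s)}),\qquad\lambda_{s,t}=\sum_{r=s}^{t-1}\eta_r(1-\gamma)\gamma^{r-s}\chi_{s,r},$$
where $\chi_{s,r}$ indicates that no reset occurs between steps $s$ and $r$. The limit $\lambda_s=\lambda_{s,\infty}$ satisfies $\lambda_s\le\eta$ and $0\le\lambda_s-\lambda_{s,t}\le\eta\gamma^{t-s}$. Define
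$$p_{s,i}=\frac{\lambda_s\pi_{s,i}}{1+e^{m_i(\mathbf W^{(s)})}},\qquad p_s=\sum_ip_{s,i}\le\eta,$$
and the auxiliary sequence
$$\widetilde{\mathbf W}^{(t)}=\mathbf W^{(0)}+\sum_{s<t}\sum_ip_{s,i}\nabla m_i(\mathbf W^{(s)}).$$
Since $\eta/(1-\gamma)\le\varepsilon^5$, we have
$$\|\widetilde{\mathbf W}^{(t)}-\mathbf W^{(t)}\|\lesssim\varepsilon^5\max_{s<t}\|\mathbf W^{(s)}\|^2.\tag{C.1}$$

Write $m_i=\sum_{\mathbf e\in\mathcal E}A_{i\mathbf e}\sum_j\langle\mathbf w_j,\mathbf e\rangle^3$. Here $A_{i\mathbf v_k}=A_{ik}$, the noise direction of example $i$ has coefficient $\|\boldsymbol\xi_i\|^3$, and the other noise directions have coefficient zero.

We assign a weight $\mu_{\mathbf e}$ to each direction. Each spurious direction $\mathbf v_k$ gets $\beta_k^{-3}$. The noise direction of each of the $n$ examples on which the vote fails gets $(K+1)\|\boldsymbol\xi_i\|^{-3}$. All other directions get zero. Then
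$$\sum_{\mathbf e}\mu_{\mathbf e}A_{i\mathbf e}\ge1\ \text{ for every }i,\qquad M:=\sum_{\mathbf e}\mu_{\mathbf e}\le\frac K{\beta_s^3}+\frac{6Kn}{\sigma_p^3}.\tag{C.2}$$

**Lemma C.1 (Every schedule has the same gradient budget).** *For $t\le e^\Lambda/\eta$, we have $\sum_{s<t}p_s\le M/(2\varepsilon)$ and $\|\mathbf W^{(t)}\|\le\varepsilon^{-0.6}$. Moreover, for $s<t$, all $j$ and all $\mathbf e\in\mathcal E$,*
$$\langle\widetilde{\mathbf w}_j^{(s+1)}-\widetilde{\mathbf w}_j^{(s)},\mathbf e\rangle=3\sum_ip_{s,i}A_{i\mathbf e}\langle\widetilde{\mathbf w}_j^{(s)},\mathbf e\rangle^2+O(p_s\varepsilon^{2.8}).\tag{C.3}$$

*Proof.* For each $\mathbf e$ with $\mu_{\mathbf e}>0$, use Lemma A.1(c) to choose a filter $j$ with $\langle\mathbf w_j^{(0)},\mathbf e\rangle\ge\varepsilon$. Put $x_{\mathbf e}^{(s)}=\langle\widetilde{\mathbf w}_j^{(s)},\mathbf e\rangle$. Assume inductively that $\|\mathbf W^{(s)}\|\le\varepsilon^{-0.6}$ and $x_{\mathbf e}^{(s)}\ge\varepsilon^{1.1}$ for all $s<t$.

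By (C.1), $\|\widetilde{\mathbf W}^{(s)}-\mathbf W^{(s)}\|\lesssim\varepsilon^{3.8}$ for $s\le t$. Distinct members of $\mathcal E$ have inner product $O(d^{-1/2})=O(\varepsilon^4)$. Projecting the update of $\widetilde{\mathbf W}$ on $\mathbf e$ now gives (C.3).

The relative change of $x_{\mathbf e}$ in one step is $O(\eta\varepsilon^{-0.6})$. So $x_{\mathbf e}$ stays positive, and (C.3) gives
$$\frac1{x_{\mathbf e}^{(s+1)}}-\frac1{x_{\mathbf e}^{(s)}}=-3\sum_ip_{s,i}A_{i\mathbf e}+O(p_s\varepsilon^{0.6}).$$
By (C.2), the potential $\Phi_s=\sum_{\mu_{\mathbf e}>0}\mu_{\mathbf e}/x_{\mathbf e}^{(s)}$ decreases by at least $2p_s$ at step $s$. Hence
$$\Phi_t+2\sum_{s<t}p_s\le\Phi_0\le M/\varepsilon.$$
This proves the budget bound. It also gives $x_{\mathbf e}^{(t)}\ge\mu_{\mathbf e}\varepsilon/M\ge\varepsilon^{1.1}$.

It remains to bound the norm. Homogeneity gives $\langle\nabla m_i(\mathbf W),\mathbf W\rangle=3m_i(\mathbf W)$, so
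$$\|\widetilde{\mathbf W}^{(s+1)}\|^2-\|\widetilde{\mathbf W}^{(s)}\|^2=6\sum_ip_{s,i}\,m_i(\mathbf W^{(s)})+O(p_s).$$
Separating the margins below and above $\Lambda$ shows that $\sum_ip_{s,i}m_i\le\Lambda p_s+\eta\Lambda e^{-\Lambda}$. Summing over $s<t\le e^\Lambda/\eta$ gives $\|\widetilde{\mathbf W}^{(t)}\|^2\lesssim1/\varepsilon$. Thus $\|\mathbf W^{(t)}\|\le\varepsilon^{-0.6}$, which closes the induction. ∎

**Proof of Theorem 3.2.** Initially $|\langle\widetilde{\mathbf w}_j,\mathbf v_0\rangle|\le\Gamma\varepsilon$. While this quantity is at most $2\Gamma\varepsilon$, (C.3) bounds its change at step $s$ by $13\beta_c^3\Gamma^2\varepsilon^2p_s$. By Lemma C.1, (C.2) and the hypothesis of the theorem, its total change is at most
$$6.5\,\beta_c^3\Gamma^2M\varepsilon\le\Gamma\varepsilon.$$
So it never exceeds $2\Gamma\varepsilon$, and (C.1) gives $|\langle\mathbf w_j^{(t)},\mathbf v_0\rangle|\le3\Gamma\varepsilon$.

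For the accuracy bound, restore the component $\mathbf o_j=(\mathbf I-\Pi)\mathbf w_j^{(0)}$ of each filter. Fix $a_1,\dots,a_K$. On the two groups with these attributes, the output is $yQ+P(\boldsymbol\xi)$. Here $|Q|\le27J\beta_c^3\Gamma^3\varepsilon^3$, and $P$ is a constant plus $\sum_j\langle\mathbf w_j^{(t)},\boldsymbol\xi\rangle^3$. The accuracies on these two groups sum to at most $1+\mathbb P(|P|\le|Q|)$.

Keeping only the degree-three Hermite component of $P$, and then projecting off the span of $\mathcal E$, gives
$$\mathbb EP^2\ge\frac{6\sigma_p^6}{d^3}\Big\|\sum_j(\mathbf w_j^{(t)})^{\otimes3}\Big\|^2\ge\frac{6\sigma_p^6}{d^3}\sum_{j,j'}\langle\mathbf o_j,\mathbf o_{j'}\rangle^3\ge J\sigma_p^6\varepsilon^6.$$
The last step uses Lemma A.1(b). Lemma D.2 now yields
$$\mathbb P(|P|\le|Q|)\le3c_0J^{1/6}\,\Gamma\beta_c/\sigma_p,$$
and the bound on the worst-group accuracy follows. ∎

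**Proof of Corollary 3.3.** For large $\Lambda$, Condition 2.2 and the conditions on $\sigma_0$, $\eta$ and $\gamma$ hold by construction.

In setting (i), $N\beta_c^3=N^{1/4}$ and $\beta_c^3(1+n)\le2N^{-1/4}$. So both theorems apply, and $J^{1/6}\sqrt{\log\Lambda}\,\beta_c\to0$.

In setting (ii), Hoeffding's inequality shows that the vote fails on a given example with probability at most $e^{-0.32K}$. Hence $n=0$ with probability $1-o(1)$. Similarly, $1/2<\hat\alpha_k<1$ for all $k\ge1$, except with probability at most $K(e^{-0.32N}+0.9^N)$. Since $N\beta_c^3\ge K$, $K\beta_c^3=K^{-2}$ and $\log\Lambda=K/10$, both theorems apply. The excess over $1/2$ in Theorem 3.2 is at most a constant times $K^{-1/3}$.

In both settings, the heavy-momentum run has $h=\sigma_0^{21/2}$, so $t_*=\mathrm{poly}(d)$. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Energy and phase coordinates).** *Let $g\ne0$ and $0<\theta<2T(g)$, and put $D=\min\{\theta,2T(g)-\theta\}$.*

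- *(a) We have $T(g)=|g|^{-1/6}T(\operatorname{sgn}g)$ and $|\wp_g(\theta)-D^{-2}|\le c|g|^{1/3}$ for an absolute constant $c$. The sign of $\wp_g'(\theta)$ is the sign of $\theta-T(g)$.*
- *(b) The map $(\theta,g)\mapsto(\wp_g(\theta),\wp_g'(\theta))$ is a diffeomorphism onto $\{(u,v):4u^3\ne v^2\}$.*
- *(c) If $u''=6u^2+r$, then, as long as $g\ne0$, the coordinates $(\theta,g)$ of $(u,u')$ satisfy*
$$g'=-2u'r,\qquad\theta'=1+\frac{2u+\theta u'}{3g}\,r.$$

*Proof.* The curve $v^2=4u^3-g$ is connected. The solution of $u''=6u^2$ traverses it once in time $2T(g)$, turning at time $T(g)$. This gives the sign of $\wp_g'$ and the bijectivity in (b).

Rescaling the equation gives the formula for $T(g)$ and the identity $\wp_g(\theta)=|g|^{1/3}\wp_{\operatorname{sgn}g}(|g|^{1/6}\theta)$. For $g=\pm1$ and $u=\wp_g(\theta)$, we have
$$D=\int_u^\infty(4w^3-g)^{-1/2}\,dw.$$
As $u\to\infty$, this equals $u^{-1/2}$ up to a relative error of order $u^{-3}$. Hence $u-D^{-2}$ is bounded, and rescaling proves (a).

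Differentiating $4\wp^3-\wp'^2=g$ in $g$ shows that the Jacobian $\wp'\,\partial_g\wp'-\wp''\,\partial_g\wp$ equals $-1/2$. This proves (b).

Differentiating the scaling identity in $g$ gives
$$\partial_g\wp_g(\theta)=\frac{2\wp_g(\theta)+\theta\wp_g'(\theta)}{6g}.\tag{D.1}$$
For (c), differentiate $g=4u^3-u'^2$ to obtain $g'=-2u'r$. Inverting the Jacobian gives $\partial\theta/\partial v=2\,\partial_g\wp$. Since $\theta'=1$ along unforced solutions, we get $\theta'=1+2r\,\partial_g\wp$, and (D.1) finishes the proof. ∎

**Lemma D.2 (Carbery and Wright, 2001, Gaussian case).** *There is an absolute constant $c_0$ such that the following holds. If $P$ is a polynomial of degree at most three in a Gaussian vector, with $\mathbb EP^2>0$, then for every $x\ge0$,*
$$\mathbb P\big(|P|\le x(\mathbb EP^2)^{1/2}\big)\le c_0\,x^{1/3}.$$
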